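\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,cite}

\newtheorem{theorem}{Theorem}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\ }}{\mbox{\,$\blacksquare$}\par\medskip}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}
\title{Short Proofs for Binary Freshness\\ in Gossip Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a source and $n$ gossiping end-nodes, where all source changes and transmissions follow independent Poisson processes. Bastopcu, Buyukates and Ulukus obtained a recursion for the binary freshness in arbitrarily connected networks, and a scaling law with three regimes for fully connected networks. We give short, self-contained proofs of both. We derive the recursion, and the convergence to steady state, by looking back to the most recent event that can affect a given set of nodes. Neither stochastic hybrid systems nor first passage percolation is needed. Next, we study the symmetric fully connected network in which the source and every node transmit at total rate $\lambda$, and the source changes at rate $\rho\lambda>0$. We bound the mean of the number of fresh nodes and the mean of its reciprocal by one linear differential inequality each. For every $n\geq2$, this places the freshness of a node within a factor of $2$ of $(n^{-\rho}-\rho n^{-1})/(1-\rho^2)$, read as a limit at $\rho=1$. The orders $n^{-\rho}$, $(\log n)/n$ and $n^{-1}$ all follow from this one expression. We also recover the known results for disconnected, ring and clustered networks.
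\end{abstract}

\section{Introduction}
A node that tracks a changing source is useful only if its information is timely. Age of information \cite{Kaul12} measures timeliness by elapsed time, and version age \cite{Yates21} measures it by the number of missed versions. Binary freshness \cite{Cho03,Bastopcu21} records only whether the node holds the current version. Its long-run average is the probability that the node is up-to-date.

Bastopcu, Buyukates and Ulukus \cite{BBU} study this metric in Poisson gossip networks. Their general result, \cite[Thm.~1]{BBU}, expresses the freshness of a set of nodes through the freshness of sets with one more node. Their principal scaling result, \cite[Thm.~4]{BBU}, concerns the symmetric fully connected network. There, the freshness of a node has order $n^{-\rho}$, $(\log n)/n$ or $n^{-1}$, according to whether the ratio $\rho$ of the source change rate to the transmission rate is below, equal to or above $1$.

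The goal of this paper is to simplify the proofs of these two theorems. The closest works are \cite{BBU,Yates21,MM24,MU25}. Reference \cite{BBU} obtains the recursion by adapting the stochastic hybrid systems (SHS) argument of Yates \cite{Yates21}. That argument applies Dynkin's formula to an extended generator, and sets the derivatives in the resulting system of differential equations to zero. As noted in \cite{MU25}, it leaves stability implicit. Maranzatto and Michelen \cite{MM24} identify age with a first passage time, by reversing time and coupling with Dijkstra's algorithm. Maranzatto and Ulukus \cite{MU25} combine that theorem with conditioning on the first boundary edge to ring, an idea they trace to Dhar \cite{Dhar88}, to prove the recursions for the moments of age without SHS. For the fully connected scaling law, the only earlier proof we know is the one in \cite{BBU}. It expands the recursion into a sum of products, approximates the logarithm of each product by harmonic sums, and estimates the resulting series.

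In this work, we first prove the recursion. We borrow the backward view from \cite{MM24} and the conditioning step from \cite{MU25}, but apply them directly to the i.i.d.\ sequence of transitions, which removes the percolation theorem from the argument. Convergence is immediate because each source change erases the past, as in coupling from the past \cite{PW96}. Then, we prove the scaling law by a route that does not use the recursion at all. Between source changes, the number $K$ of fresh nodes is a simple stochastic epidemic \cite{Bailey50} with an outside source. The exponential and logistic approximations of such epidemics for large $n$ are well known; see \cite[Sec.~2.3]{Aldous10}. It is also classical that taking reciprocals makes the logistic equation linear. Our main observation is that this substitution works for the random process itself, at every $n$: the mean of $1/K-1/n$ decays at least exponentially. The scaling law then reduces to one elementary integral, with no products, series or error terms, and with constants that are independent of $\rho$. For completeness, we also prove the remaining theorems of \cite{BBU}, whose numbering we keep.

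\section{Arbitrarily Connected Networks}\label{sect:general}
The network has a source $s$ and a set of nodes $\mathcal N=\{1,\ldots,n\}$. We write $F_j(t)=1$ if node $j$ holds the current version at time $t$, and $F_j(t)=0$ otherwise. The initial state is arbitrary. The state changes through the following transitions, which occur according to independent Poisson processes.
\begin{itemize}
\item At rate $\lambda_e>0$, the source changes and every $F_j(t)$ becomes $0$. We call this a \emph{reset}.
\item At rate $\lambda_{sj}\geq0$, the source transmits to node $j$, and $F_j(t)$ becomes $1$.
\item At rate $\lambda_{ij}\geq0$, node $i$ transmits to node $j$, and $F_j(t)$ becomes $\max\{F_i(t^-),F_j(t^-)\}$.
\end{itemize}
For a nonempty $S\subseteq\mathcal N$, let $F_S(t)=\max_{j\in S}F_j(t)$. For $i\notin S$, including $i=s$, let $\lambda_i(S)=\sum_{j\in S}\lambda_{ij}$. Finally, let $N(S)=\{i\in\mathcal N\setminus S:\lambda_i(S)>0\}$.

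Theorem~\ref{thm:general} is \cite[Thm.~1]{BBU}, together with a rate of convergence.

\begin{theorem}\label{thm:general}
For every nonempty $S\subseteq\mathcal N$, the limit $F_S=\lim_{t\to\infty}\E[F_S(t)]$ exists and satisfies
\begin{align}\label{eq:rec}
F_S=\frac{\lambda_s(S)+\sum_{i\in N(S)}\lambda_i(S)F_{S\cup\{i\}}}{\lambda_e+\lambda_s(S)+\sum_{i\in N(S)}\lambda_i(S)}.
\end{align}
Moreover, $|\E[F_S(t)]-F_S|\leq e^{-\lambda_e t}$ for all $t\geq0$.
\end{theorem}

\begin{Proof}
Extend the Poisson processes to all real times. Define a state at each time by starting from all zeros at the latest reset and applying the transitions since then. This process is stationary, and it agrees with the original one from the first reset after time $0$ onward. Hence, $\E[F_S(t)]$ is within $e^{-\lambda_e t}$ of the stationary mean, which is therefore the limit $F_S$.

In the stationary process, list the transitions before time $0$ as $\omega_1,\omega_2,\ldots$, most recent first. They are i.i.d., with probabilities proportional to their rates. Call a transition \emph{relevant} if it is a reset or a transmission into $S$ from outside $S$. No other transition can change the maximum over $S$. Thus, if $\omega_M$ is the first relevant entry of the list, and it occurs at time $\tau$, then
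\begin{align}\label{eq:cases}
F_S(0)=\begin{cases}
0, & \omega_M\text{ is a reset},\\
1, & \omega_M\text{ is sent by }s,\\
F_{S\cup\{i\}}(\tau^-), & \omega_M\text{ is sent by }i\in N(S).
\end{cases}
\end{align}
These cases have probabilities proportional to $\lambda_e$, $\lambda_s(S)$ and $\lambda_i(S)$. Since the event $\{M=r\}$ depends only on $\omega_1,\ldots,\omega_r$, the remainder $\omega_{M+1},\omega_{M+2},\ldots$ has the law of the whole list and is independent of $\omega_M$. It determines the state at $\tau^-$ by the same rule by which the whole list determines the state at $0$. Therefore, the conditional mean in the third case is $F_{S\cup\{i\}}$, and taking expectations in (\ref{eq:cases}) gives (\ref{eq:rec}).
\end{Proof}

As an example, let the source update a cache at rate $\lambda_d$, and let the cache update node $1$ at rate $\lambda_c$. Reading backward, node $1$ is fresh exactly when we meet a cache transmission, and then a source transmission, before meeting any reset. This has probability $\frac{\lambda_c}{\lambda_c+\lambda_e}\frac{\lambda_d}{\lambda_d+\lambda_e}$, in agreement with \cite{Bastopcu21,BBU}.

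\section{Structured Gossip Networks}\label{sect:structured}
We now turn to the three symmetric topologies of \cite{BBU}. In each of them, $\lambda_{sj}=\lambda/n$ for all $j$, where $\lambda>0$, and a node with neighbors divides a total rate $\lambda$ equally among them. We put $\rho=\lambda_e/\lambda>0$ and choose the unit of time so that $\lambda=1$ and $\lambda_e=\rho$. All nodes have the same freshness, which we denote by $F_{S_1}$. In asymptotic statements, $\rho$ is fixed and $n\to\infty$.

\subsection{Disconnected Networks}
Without gossip, $N(S)$ is empty, and Theorem~\ref{thm:disc} is the case $|S|=1$ of (\ref{eq:rec}).

\begin{theorem}\label{thm:disc}
The disconnected network has $F_{S_1}=\frac{1}{1+n\rho}\sim\frac1\rho n^{-1}$.
\end{theorem}

\subsection{Ring Networks}
Here $n\geq3$, and each node transmits at rate $1/2$ to each of its two neighbors on a cycle. We prove Theorem~\ref{thm:ring} by comparing the recursion with a linear function.

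\begin{theorem}\label{thm:ring}
The ring network has
\begin{align}
F_{S_1}=\left(\frac1\rho+\frac1{\rho^2}\right)n^{-1}+O(n^{-2}).
\end{align}
\end{theorem}

\begin{Proof}
Let $f_j$ be the freshness of an arc of $j$ nodes. By (\ref{eq:rec}), $f_n=\frac1{1+\rho}$ and $(1+\rho+\frac jn)f_j=\frac jn+f_{j+1}$ for $j<n$. The numbers $g_j=\frac1n\big(\frac j\rho+\frac1{\rho^2}\big)$ satisfy $(1+\rho)g_j=\frac jn+g_{j+1}$. Hence, $d_j=g_j-f_j$ satisfies
\begin{align}\label{eq:ring}
(1+\rho)d_j=d_{j+1}+\tfrac jn f_j,\qquad 1\leq j<n.
\end{align}
Since $d_n>0$, all $d_j$ are positive. Thus, $f_j\leq g_j\leq jg_1$, and also $d_n\leq ng_1$. Iterating (\ref{eq:ring}) gives
\begin{align}
0\leq g_1-f_1\leq\frac{g_1}{n}\sum_{j=1}^{\infty}\frac{j^2}{(1+\rho)^{j-1}}=O(n^{-2}),
\end{align}
as claimed.
\end{Proof}

\subsection{Fully Connected Networks}
Here $n\geq2$ and $\lambda_{ij}=\frac1{n-1}$ for all distinct nodes $i,j$. We will show that, up to a factor of $2$, a version has reached an expected fraction $\min\{1,e^t/n\}$ of the nodes at time $t$ after its first delivery. Accordingly, we define
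\begin{align}
G&=\frac1{1+\rho}\int_0^\infty\rho e^{-\rho t}\min\left\{1,\frac{e^t}{n}\right\}dt\label{eq:G}\\
&=\begin{cases}
\dfrac{n^{-\rho}-\rho n^{-1}}{1-\rho^2}, & \rho\neq1,\\[2ex]
\dfrac{1+\log n}{2n}, & \rho=1.
\end{cases}\label{eq:Gclosed}
\end{align}
To obtain (\ref{eq:Gclosed}), split the integral at $t=\log n$, which gives $\frac\rho n\int_0^{\log n}e^{(1-\rho)t}dt+n^{-\rho}$. Theorem~\ref{thm:full} contains \cite[Thm.~4]{BBU} as its last assertion.

\begin{theorem}\label{thm:full}
For every $n\geq2$ and $\rho>0$, the fully connected network satisfies
\begin{align}\label{eq:main}
\tfrac12G\leq F_{S_1}\leq2G.
\end{align}
In particular, $F_{S_1}$ is $\Theta(n^{-\rho})$ for $0<\rho<1$, $\Theta\big(\frac{\log n}{n}\big)$ for $\rho=1$, and $\Theta(n^{-1})$ for $\rho>1$.
\end{theorem}

\begin{Proof}
Start from a reset and suppress all later resets. The first node becomes fresh after an exponential time $D$ of rate $1$. Let $K(t)$ be the number of fresh nodes a further time $t$ later. Then, $K$ is a birth chain independent of $D$, with $K(0)=1$, which moves from $k$ to $k+1$ at rate $q_k=(n-k)\big(\frac1n+\frac k{n-1}\big)$. For $1\leq k\leq n$, we have
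\begin{align}\label{eq:q}
\frac{(k+1)(n-k)}{n}\leq q_k\leq k+1.
\end{align}
In steady state, the time $A$ since the latest reset is exponential of rate $\rho$ and independent of the transmissions. It exceeds $D$ with probability $\frac1{1+\rho}$, and given this, $A-D$ is again exponential of rate $\rho$. By symmetry, $F_{S_1}$ is the expected fraction of fresh nodes, so
\begin{align}\label{eq:avg}
F_{S_1}=\frac1{1+\rho}\int_0^\infty\rho e^{-\rho t}\,\frac{\E[K(t)]}{n}\,dt.
\end{align}
A birth raises $K$ by $1$ and lowers $\frac1K$ by $\frac1{K(K+1)}$. Thus, the forward equation of this finite chain and (\ref{eq:q}) give
\begin{align}
\frac d{dt}\E[K+1]&=\E[q_K]\leq\E[K+1],\label{eq:up}\\
\frac d{dt}\E\Big[\frac1K-\frac1n\Big]&=-\E\Big[\frac{q_K}{K(K+1)}\Big]\leq-\E\Big[\frac1K-\frac1n\Big].\label{eq:down}
\end{align}
Hence, $\E[K(t)]\leq2e^t$ and $\E[1/K(t)]\leq\frac1n+e^{-t}$. Since $\E[K]\geq1/\E[1/K]$ by Jensen's inequality, and $K\leq n$,
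\begin{align}\label{eq:sandwich}
\frac1{1+ne^{-t}}\leq\frac{\E[K(t)]}{n}\leq\min\left\{1,\frac{2e^t}{n}\right\}.
\end{align}
Both bounds are within a factor of $2$ of $\min\{1,e^t/n\}$. Comparing (\ref{eq:avg}) with (\ref{eq:G}) proves (\ref{eq:main}), and the three orders are read from (\ref{eq:Gclosed}).
\end{Proof}

The proof explains the threshold at $\rho=1$. A version spreads like $e^t$ until time $\log n$, and it remains current with probability $e^{-\rho t}$. The product $e^{(1-\rho)t}$ is largest at the end of this interval when $\rho<1$, constant when $\rho=1$, and largest at the start when $\rho>1$.

The rates in \cite[Thm.~4]{BBU} are likewise derived up to constant factors. They cannot in general be read as asymptotic equalities, since (\ref{eq:main}) gives $F_{S_1}\leq\frac3{4n}$ for $\rho=3$.

\section{Clustered Gossip Networks}
In the clustered model of \cite{BBU}, there are $m$ clusters of $k$ end-nodes, so that $n=mk$. Each cluster has an additional node, its head, which hears only from the source, at rate $\lambda_s/m>0$. The head transmits to each end-node of its cluster at rate $\lambda_c/k>0$. An end-node hears only from its head and from end-nodes of its own cluster. For a set $S$ within one cluster, let $\lambda_c(S)=|S|\lambda_c/k$, and let $N(S)$ now contain end-nodes only.

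\begin{theorem}\label{thm:cluster}
A cluster head has freshness $F_c=\frac{\lambda_s}{\lambda_s+m\lambda_e}$. Every nonempty set $S$ of end-nodes in one cluster satisfies
\begin{align}\label{eq:cluster}
F_S=\frac{\lambda_c(S)F_c+\sum_{i\in N(S)}\lambda_i(S)F_{S\cup\{i\}}}{\lambda_e+\lambda_c(S)+\sum_{i\in N(S)}\lambda_i(S)}.
\end{align}
\end{theorem}

\begin{Proof}
Applying (\ref{eq:rec}) to the head $c$ gives $F_c$. After a reset, the new version can enter the cluster only through $c$, which then stays fresh until the next reset. Hence, $F_{S\cup\{c\}}=F_c$, and (\ref{eq:rec}) for $S$ becomes (\ref{eq:cluster}).
\end{Proof}

Taking $|S|=1$ and $N(S)=\emptyset$ in (\ref{eq:cluster}) gives Theorem~\ref{thm:clusterdisc}. The condition that both $k$ and $m$ grow, which is implicit in \cite{BBU}, is needed for the stated constant.

\begin{theorem}\label{thm:clusterdisc}
With disconnected clusters, $F_{S_1}=\frac{\lambda_c}{\lambda_c+k\lambda_e}\frac{\lambda_s}{\lambda_s+m\lambda_e}$. If the rates are fixed and both $k$ and $m$ tend to infinity, then $F_{S_1}\sim\frac{\lambda_c\lambda_s}{\lambda_e^2}n^{-1}$.
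\end{theorem}

\section{Numerical Illustration}
Since (\ref{eq:main}) is not asymptotic, it can be checked on small networks. Table~\ref{tab:values} compares $G$ with the freshness obtained from (\ref{eq:rec}) for two fully connected networks. In these six cases, the two values differ by less than $7\%$.

\begin{table}[h]
\centering
\caption{Freshness of a node and the estimate $G$, to three decimals.}
\label{tab:values}
\begin{tabular}{c|cc|cc}
 & \multicolumn{2}{c|}{$n=2$} & \multicolumn{2}{c}{$n=6$}\\
$\rho$ & $F_{S_1}$ & $G$ & $F_{S_1}$ & $G$\\ \hline
$0.5$ & $0.583$ & $0.609$ & $0.408$ & $0.433$\\
$1$   & $0.400$ & $0.423$ & $0.227$ & $0.233$\\
$2$   & $0.238$ & $0.250$ & $0.109$ & $0.102$
\end{tabular}
\end{table}

\section{Conclusion}
We proved the binary freshness recursion for Poisson gossip networks by conditioning on the latest relevant transition. For the symmetric fully connected network, two linear differential inequalities replaced the asymptotic analysis of the recursion, and determined the freshness within a factor of $2$ for all $n\geq2$ and $\rho>0$. The lower bound on the spread of a version used only a lower bound on the total rate into the stale nodes. A natural next step is to apply the same reciprocal argument to other networks with good edge expansion.

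\end{document}
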